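# A Decomposition Algorithm with Optimal Parallel Speedup for Congestion Costs of Degree p

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\sum_j f_j(x_{1j}+\dots+x_{mj})$ over a product of m compact convex sets of nonnegative vectors. Each $f_j$ is a polynomial of degree at most $p$ ($p\ge2$) with nonnegative coefficients, or satisfies a corresponding growth condition. A decomposition method with b processors solves at most b single-block subproblems per round, each exactly. We give a randomized method, with separable subproblem costs, that attains expected relative error $\varepsilon\le1$ in
$$O\big(m/(b\sqrt\varepsilon)+\sqrt{m/\varepsilon}+m^{1-1/p}\varepsilon^{-1/p}\big)$$
rounds, where the constant depends only on p. For $m\ge3$ and $\varepsilon$ below an absolute constant, this is optimal for every b among methods that see the blocks only through subproblems. Thus one algorithm has, up to constants, both the smallest worst-case number of subproblems and the smallest worst-case number of rounds. In the same range, every such method that visits the blocks in a prescribed deterministic order needs $\Omega(m/\sqrt{b\varepsilon}+m/(b\varepsilon)^{1/p})$ rounds, and so cannot have linear speedup. The lower bounds use general 0–1 polytopes and hold even if the blocks exchange arbitrary messages of polynomial length.

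KEY WORDS: convex programming, decomposition, parallel speedup, traffic assignment, communication complexity.

## 1. Introduction

When m commodities share the arcs of a network, it is natural to route them by solving a sequence of single-commodity problems with separable costs. Tseng [Tse89] gave a general framework for doing so, with a Jacobi version that treats all commodities at once (see also [ChM88]), a Gauss-Seidel version that treats one at a time, and an intermediate version that treats subsets. He expected the Gauss-Seidel version to converge faster, at the price of being less parallel. This raises the question of how much b processors can gain, and whether one really has to choose between few subproblems and few rounds.

Several later results bear on this question. For minimizing the maximum load, block methods with linear subproblems go back to Grigoriadis and Khachiyan [GrK94] (see also [Kol26]). Chen, Graur and Sidford [CGS25] reach relative error $\varepsilon$ on n arcs with $mn^{o(1)}/\varepsilon$ separable subproblems, solved one commodity at a time. For smooth congestion costs there are accelerated methods [VAM22], whose bounds depend on demands, path lengths and Lipschitz constants. For quadratic costs, the accelerated parallel coordinate method of Fercoq and Richtárik [FeR15], started within a constant factor of the optimum, takes $O(m/\sqrt{b\varepsilon})$ rounds, a speedup of $\sqrt b$. For sums of m functions with Lipschitz gradients, Allen-Zhu [All18] obtains linear speedup up to $\sqrt m$ processors. Lower bounds for related problems in oracle models appear in [ArS15], [WoS16]. The second of these separates deterministic from randomized methods.

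We determine the worst-case number of rounds, for every number of processors, when the costs have degree p in the sense of Assumption A below. Our algorithm attains expected relative error $\varepsilon\le1$ in at most a constant (depending only on p) times
$$\frac{m}{b\sqrt\varepsilon}+\sqrt{\frac m\varepsilon}+\frac{m^{1-1/p}}{\varepsilon^{1/p}}\tag{1.1}$$
rounds of exactly solved subproblems. For $m\ge3$ and $\varepsilon\le2^{-19}$, no method that sees the constraint sets only through subproblems does better by more than a constant factor. Hence the best speedup is linear up to
$$b^*=\min\{\sqrt m,\ m^{1/p}\varepsilon^{1/p-1/2}\}\tag{1.2}$$
processors, and further processors gain only a constant factor. With $\lfloor b^*\rfloor$ processors, the algorithm matches both the subproblem count of the best sequential method and the round count of the best Jacobi method. We also show that no prescribed order of the commodities can achieve this. In the same range of m and $\varepsilon$, such an order has speedup $O(\sqrt b)$, and only $O(b^{1/p})$ when $\varepsilon$ is fixed.

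The algorithm borrows the averaging of [FeR15], the stored solutions of [DBL14], the pull toward an earlier iterate of [All18], and the forecast of an average of [Cut19]. Nonnegativity is used to remove dependence on the data, as in [AlO19]. The difficulty for $p>2$ is that the curvature of the costs changes in every round, while most commodities are idle and cannot be adjusted to the change. We deal with it by discarding the momentum on an individual arc whenever the curvature there doubles. The lower bounds use round elimination with indistinguishable decoys, in the manner of [ANRW15], [Ass17].

The algorithm and its basic estimate are in §2, and the bound (1.1) is derived in §3. The lower bounds are proved in §4. Applications follow in §5, and extensions and limitations in §6.

We write $\Re^n_+$ for the nonnegative orthant, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $u_+=\max\{u,0\}$, and E for expectation. The relation $A\lesssim B$ means $A\le CB$ for a constant C depending only on p. A 0–1 polytope is the convex hull of a nonempty subset of $\{0,1\}^n$.

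## 2. A Sampled Decomposition Algorithm

Our problem is
$$\text{Minimize }\ F(s(x))=\sum_{j=1}^nf_j(s_j(x))\quad\text{subject to }\ x_i\in X_i,\ \ i=1,\dots,m,\tag{2.1}$$
where $s(x)=x_1+\dots+x_m$ is the vector of loads. We call i a commodity and j an arc. Fix a real number $p\ge2$.

**Assumption A:**

(a) Each $X_i$ is a nonempty compact convex subset of $\Re^n_+$.

(b) Each $f_j$ is twice continuously differentiable on $[0,\infty)$, with $f_j(0)=0$ and $f_j'(0)\ge0$.

(c) Each $f_j''$ is nonnegative and nondecreasing, and $f_j''(\lambda u)\le\lambda^{p-2}f_j''(u)$ for all $\lambda\ge1$, $u\ge0$.

[This covers polynomials of degree at most p with nonnegative coefficients. A constant term can be dropped, since it only reduces the relative error.] Let $F^*$ be the optimal value, and put $e(x)=F(s(x))-F^*$ for any $x\ge0$. A random feasible x has *expected relative error* $\varepsilon$ if $Ee(x)\le\varepsilon F^*$.

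A *subproblem* for commodity i asks for the minimizer over $X_i$ of a given continuous convex function. Ties are broken by least norm. A *decomposition method with b processors* knows the $f_j$, learns about the $X_i$ only through subproblems, and in each *round* solves one subproblem for each of at most b commodities.

Define
$$\phi_j(u)=f_j(u)-f_j'(0)u,\qquad D_j(u,v)=f_j(u)-f_j(v)-f_j'(v)(u-v).$$
The function $\phi_j$ is convex, nondecreasing and superadditive, and $0\le\phi_j\le f_j$. We drop the index j when only one arc is involved.

**Lemma 1** For all $u,v,\lambda\ge0$ the following hold:

(a) $u^2f''(u)\lesssim\phi(u)\le u^2f''(u)$ and $\phi(\lambda u)\le\max\{\lambda^2,\lambda^p\}\phi(u)$. Consequently $\phi(u+v)\le2^{p-1}(\phi(u)+\phi(v))$, $u^2f''(v)\lesssim\phi(u)+\phi(v)$, and $f(\lambda u)\le\lambda^pf(u)$ if $\lambda\ge1$.

(b) $\sqrt\phi$ is convex.

(c) $\phi(|u-v|)\le D(u,v)\le f''(\max\{u,v\})(u-v)^2$ and $f''(v)(u-v)^2\lesssim D(u,v)$.

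Proof: (a) Use $\phi(\lambda u)=\lambda^2u^2\int_0^1(1-t)f''(\lambda tu)\,dt$ and Assumption A (c), which also gives $f''(tu)\ge t^{p-2}f''(u)$ for $0<t\le1$.

(b) Either $\phi$ vanishes identically or it is positive on $(0,\infty)$. In the second case $\phi'(u)^2=2\int_0^u\phi'\phi''\le2\phi(u)\phi''(u)$, which says that $(\sqrt\phi)''\ge0$.

(c) $D(u,v)$ is the integral of $|u-t|f''(t)$ over the interval between u and v. This gives the upper bound. The last inequality follows by keeping only the half of the interval next to v, on which $t\ge v/2$. Let $\delta=|u-v|$. If $u\ge v$, then $D(u,v)\ge\int_0^\delta(\delta-t)f''(t)dt=\phi(\delta)$. If $u<v$, then $D(u,v)\ge\int_0^\delta tf''(t)dt\ge\phi(\delta)$, because $f''$ is nondecreasing. Q.E.D.

Let $x^*$ be an optimal solution. The optimality condition and Lemma 1 (c) give, for every feasible x,
$$e(x)\ \ge\ \sum_j\phi_j(|s_j(x)-s_j(x^*)|).\tag{2.2}$$

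In this section $m=bq$, and each processor owns a group of q commodities. Let $R=\lceil2^{p+3}\rceil$, and let $\Lambda$ be a constant to be fixed in Proposition 1. For an integer $a\ge q$ put
$$\theta=\frac qa,\quad\tau=\frac1{2q},\quad\kappa=\kappa(a)=\frac{q^2+m}{a^2}+\frac{m^{p-1}}{a^p},\quad\beta=\Lambda a\kappa,\quad K=(R-1)a.$$
The algorithm keeps a level $Y_j^r$ for each arc. The levels define weights and a separable function:
$$w_j^r=f_j''(Y_j^r),\qquad h^r(z)=\beta\sum_j\big(w_j^rz_j^2+\phi_j(z_j)\big).$$

**SPD (Sampled Price Decomposition) Algorithm:**

**Start** Given $x^0\ge0$, not necessarily feasible, set $\sigma^0=s(x^0)$, $\sigma^{-1}=(1-1/a)\sigma^0$ and $Y^{-1}=2R\sigma^0$. For each i set $z_i^0=u_i^0=x_i^0$, $G_i^0=-\nabla h^{-1}(x_i^0)$ and $l_i(0)=0$.

**Iter. r** $(r=0,\dots,K-1)$

1. If $f_j''(\sigma_j^r)>2w_j^{r-1}$, *reset* arc j by putting $Y_j^r=y_j^r=\sigma_j^r$. Otherwise put $Y_j^r=Y_j^{r-1}$ and $y_j^r=(2\sigma_j^r-\sigma_j^{r-1})_+$.

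2. Put $g^r=\nabla F\big(ay^r/(a+r+1)\big)$, and define
$$G_i^{r+1}=(1-\tau)G_i^r+\tau G_i^{l_i(r)}+g^r,\qquad z_i^{r+1}=\operatorname*{argmin}_{z\in X_i}\{\langle G_i^{r+1},z\rangle+h^r(z)\}.$$

3. Each processor draws one commodity uniformly from its group, independently of all other draws. For each i drawn, compute $z_i^{r+1}$ and put $u_i^{r+1}=z_i^{r+1}$, $l_i(r+1)=r+1$. For every other i, put $u_i^{r+1}=u_i^r$, $l_i(r+1)=l_i(r)$.

4. Put $\sigma^{r+1}=\sigma^r+s(u^r)/a+\theta\,(s(u^{r+1})-s(u^r))$.

The output is $x^K$, where
$$x^r=\frac{(a-q)x^0+u^0+\dots+u^{r-1}+qu^r}{a+r}.\tag{2.3}$$
If $x^0$ is feasible, so is $x^r$. By induction,
$$a\sigma^r=(a+r)s(x^r),\qquad\text{and hence}\qquad\sigma^r\ge\theta s(u^r)\ge0.\tag{2.4}$$

Only b of the points $z_i^{r+1}$ are computed, so an iteration is one round. The other points occur only in the analysis, and $u_i^r=z_i^{l_i(r)}$ is the last one computed for commodity i. Idle commodities need no arithmetic either. If $\bar g^0=0$, $\bar g^{r+1}=(1-\tau)\bar g^r+g^r$ and $l=l_i(r)$, then
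$$G_i^{r+1}=G_i^l+\bar g^{r+1}-(1-\tau)^{r+1-l}\bar g^l.$$
The sum in (2.3) can also be brought up to date when i is next drawn.

The following estimate is the basis of our upper bound.

**Proposition 1** There are positive constants $\Lambda$, $\kappa_0\le1$ and $C_1\le1/\kappa_0$, depending only on p, such that if $\kappa\le\kappa_0$, then for every $x^0\ge0$
$$R\,Ee(x^K)\ \le\ e(x^0)+2^{1-p}E\sum_j\phi_j(|s_j(x^K)-s_j(x^0)|)+C_1\kappa\,\big(F^*+F(s(x^0))\big).\tag{2.5}$$

Proof: Let $E_r$ denote expectation conditional on the draws before iteration r. These draws determine $\sigma^r$, $w^r$, $g^r$ and all the $z_i^{r+1}$. Put
$$\xi^r=\sigma^{r+1}-\sigma^r-s(z^{r+1})/a.$$
Then $\xi^{-1}=0$, and $E_r\xi^r=0$ for $r\ge0$, since each commodity is drawn with probability $1/q$. In particular, each $\sigma_j^r$ is a submartingale. Let
$$\bar\sigma_j^r=\max\{2R\sigma_j^0,\sigma_j^0,\dots,\sigma_j^r\},\qquad\Omega_j=\begin{cases}\phi_j(\bar\sigma_j^K)&\text{if }\bar\sigma_j^K>2R\sigma_j^0,\\0&\text{otherwise.}\end{cases}$$
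A reset increases $Y_j$ and more than doubles $w_j$. Thus
$$Y_j^r\le\bar\sigma_j^r,\qquad w_j^r\le f_j''(\bar\sigma_j^r)\le2w_j^r.\tag{2.6}$$
We use a parameter $\eta\in(0,1]$. The constants implied by $\lesssim$ in this proof do not depend on $\eta$ or $\Lambda$.

*Step 1: a telescoping sum.* Let $\psi_i^l(z)=\langle G_i^l,z\rangle+h^{l-1}(z)$. For $0\le l\le r$ define the nonnegative quantities
$$H_{ij}^{r,l}=w_j^{l-1}(z_{ij}^{r+1}-z_{ij}^l)^2+(w_j^r-w_j^{l-1})(z_{ij}^{r+1})^2+D_j(z_{ij}^{r+1},z_{ij}^l),$$
$$A_j^r=\sum_iH_{ij}^{r,r},\qquad\tilde A_j^r=\frac1q\sum_iH_{ij}^{r,l_i(r)}.$$
We have $\langle\nabla\psi_i^l(z_i^l),z-z_i^l\rangle\ge0$ for all $z\in X_i$. For $l\ge1$ this is the optimality condition, and for $l=0$ the gradient vanishes. Hence
$$\langle G_i^l,z_i^{r+1}\rangle+h^r(z_i^{r+1})\ \ge\ \psi_i^l(z_i^l)+\beta\sum_jH_{ij}^{r,l}.\tag{2.7}$$
For the same reason, $\Phi_i^l=\langle G_i^l,x_i^*\rangle-\psi_i^l(z_i^l)$ satisfies $\Phi_i^l\ge-h^{l-1}(x_i^*)$.

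Combine (2.7) for $l=r$ and for $l=l_i(r)$, with coefficients $1-\tau$ and $\tau$. This gives
$$\Phi_i^{r+1}\le(1-\tau)\Phi_i^r+\tau\Phi_i^{l_i(r)}+\langle g^r,x_i^*-z_i^{r+1}\rangle-\beta\sum_j\big((1-\tau)H_{ij}^{r,r}+\tau H_{ij}^{r,l_i(r)}\big).$$
Let $P^r=\sum_i\big((1-\tau)\Phi_i^r+\frac12\Phi_i^{l_i(r)}\big)$. Since $E_rP^{r+1}=\sum_i\big(\Phi_i^{r+1}+(\frac12-\tau)\Phi_i^{l_i(r)}\big)$, we obtain
$$E_rP^{r+1}\le P^r+\langle g^r,s(x^*)-s(z^{r+1})\rangle-\frac\beta2\sum_j(A_j^r+\tilde A_j^r).\tag{2.8}$$

Next, expand F about the point at which $g^r$ is evaluated. Convexity and (2.4) give
$$(a+r+1)e(x^{r+1})-(a+r)e(x^r)\le\langle g^r,a(\sigma^{r+1}-\sigma^r)-s(x^*)\rangle+\sum_jc_j^r,$$
where
$$c_j^r=(a+r+1)\,D_j\Big(\frac{a\sigma_j^{r+1}}{a+r+1},\frac{ay_j^r}{a+r+1}\Big).$$
Under $E_r$ the inner product here cancels the one in (2.8). Summing over r yields
$$Ra\,Ee(x^K)\le a\,e(x^0)+P^0-EP^K+\sum_{r,j}E\Big[c_j^r-\frac\beta2(A_j^r+\tilde A_j^r)\Big].\tag{2.9}$$

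*Step 2: the curvature terms.* Fix an arc and drop its index until Step 4. By Lemma 1 (c),
$$c^r\le a(\sigma^{r+1}-y^r)^2f''(\max\{\sigma^{r+1},y^r\}).$$
Note that $0\le y^r\le2\sigma^r$. Put $\delta_i=z_i^{r+1}-z_i^r$ and
$$d^r=\sigma^{r+1}-2\sigma^r+\sigma^{r-1}=\frac1a\sum_i\delta_i+\xi^r-\xi^{r-1}.$$
If $\sigma^{r+1}\le4\sigma^r$, the value of $f''$ above is $\lesssim w^r$, by (2.6). Otherwise $y^r\le\sigma^{r+1}\le2d^r$. Therefore
$$c^r\lesssim a\,w^r(\sigma^{r+1}-y^r)^2+a\,\phi(|d^r|).$$

If the arc is not reset at iteration r, then $w^r=w^{r-1}$ and $|\sigma^{r+1}-y^r|\le|d^r|$. By the Cauchy–Schwarz inequality,
$$w^r(\sigma^{r+1}-y^r)^2\lesssim\frac m{a^2}\sum_iw^{r-1}\delta_i^2+w^r(\xi^r)^2+w^{r-1}(\xi^{r-1})^2.$$
If it is reset, then $w^r\le2(w^r-w^{r-1})$ and $\sigma^{r+1}-y^r=s(z^{r+1})/a+\xi^r$, so that
$$w^r(\sigma^{r+1}-y^r)^2\lesssim\frac m{a^2}\sum_i(w^r-w^{r-1})(z_i^{r+1})^2+w^r(\xi^r)^2.$$
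In both cases the first term on the right is at most $\kappa A^r$. [This is the purpose of the reset: no earlier quantity is ever multiplied by a new weight.] By convexity and Lemma 1 we also have
$$\phi\Big(\frac1a\Big|\sum_i\delta_i\Big|\Big)\le\frac1m\sum_i\phi\Big(\frac ma|\delta_i|\Big)\le\kappa\sum_i\phi(|\delta_i|)\le\kappa A^r.$$
Altogether,
$$\sum_rc^r\ \lesssim\ a\kappa\sum_rA^r+a\sum_r\big(w^r(\xi^r)^2+\phi(|\xi^r|)\big).\tag{2.10}$$

*Step 3: the sampling error.* We use the following case of [Bur73, Theorem 21.1]. Let $\phi$ be continuous and nondecreasing, with $\phi(0)=0$ and $\phi(2u)\le2^p\phi(u)$. Then independent mean-zero random variables $\zeta_\gamma$ satisfy
$$E\phi\Big(\Big|\sum_\gamma\zeta_\gamma\Big|\Big)\lesssim\phi\Big(\Big(\sum_\gamma E\zeta_\gamma^2\Big)^{1/2}\Big)+\sum_\gamma E\phi(|\zeta_\gamma|).$$

Fix r and put
$$v_i=z_i^{r+1}-u_i^r,\qquad\rho^2=\frac1q\sum_i(\theta v_i)^2,\qquad\mu=\frac1q\sum_i\theta|v_i|.$$
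Given the earlier draws, $\xi^r$ is a sum of b independent terms. Each term is $\theta v_i$, for the commodity i drawn from a group, minus the group average. Also
$$\frac1q\sum_i\phi(\theta|v_i|)\le\frac{\theta^2}q\sum_i\phi(|v_i|)\le\kappa\tilde A^r.\tag{2.11}$$
The cited inequality, with Jensen's inequality for the group averages, now gives
$$E_r\big[w^r(\xi^r)^2+\phi(|\xi^r|)\big]\lesssim w^r\rho^2+\phi(\rho)+\kappa\tilde A^r.\tag{2.12}$$

We claim that
$$\phi(\rho)\lesssim\eta^{2-p}\kappa\tilde A^r+w^r\rho^2+\eta^2E_r\big[\phi(\bar\sigma^{r+1})-\phi(\bar\sigma^r)\big].\tag{2.13}$$
We may assume $\rho>0$. There are three cases.

(i) $\rho\ge\eta\mu$. The terms with $\theta|v_i|\le\eta\rho/2$ contribute at most $\eta\rho\mu/2\le\rho^2/2$ to $\rho^2$. The remaining terms, together with (2.11), give $\rho^2f''(\eta\rho/2)\lesssim\kappa\tilde A^r$. Hence $\phi(\rho)\lesssim\eta^{2-p}\kappa\tilde A^r$.

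(ii) $\rho<\eta\mu$ and $\mu\le2\bar\sigma^r$. Then $f''(\rho)\lesssim w^r$ by (2.6), so $\phi(\rho)\lesssim w^r\rho^2$.

(iii) $\rho<\eta\mu$ and $\mu>2\bar\sigma^r$. By nonnegativity and (2.4),
$$\mu\le\frac{s(z^{r+1})+s(u^r)}a\le\frac{s(z^{r+1})}a+\sigma^r=E_r\sigma^{r+1}.$$
Thus $\phi(\mu)\le E_r\phi(\bar\sigma^{r+1})$, while $\phi(\bar\sigma^r)\le\phi(\mu)/4$. Since $\phi(\rho)\le\eta^2\phi(\mu)$, the last term of (2.13) suffices.

It remains to bound $w^r\rho^2$. Write $l=l_i(r)$, and call i *stale* if $w^{l-1}<w^r$. If i is not stale, then $w^rv_i^2\le H_i^{r,l}$. If $u_i^r\ge Y^r$, then $w^rv_i^2\lesssim H_i^{r,l}$ by the last inequality of Lemma 1 (c). In the remaining case $w^r\le2(w^r-w^{l-1})$ and $u_i^r<Y^r$, so
$$w^rv_i^2\le w^r(z_i^{r+1})^2+w^r(u_i^r)^2\le2H_i^{r,l}+w^rY^ru_i^r.$$
Consequently
$$w^r\rho^2\lesssim\kappa\tilde A^r+\frac\theta qQ^r,\qquad\text{where }\ Q^r=\theta\,w^rY^r\sum_{i\text{ stale}}u_i^r.\tag{2.14}$$

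There is no reset at iteration 0, so $Q^0=0$. If there is no reset at iteration $r+1$, then $Q^{r+1}$ is obtained from $Q^r$ by deleting the commodities drawn at iteration r. If there is a reset, then (2.4) gives $Q^{r+1}\le w^{r+1}(Y^{r+1})^2$. Hence
$$EQ^{r+1}\le(1-1/q)\,EQ^r+E\big[w^{r+1}(Y^{r+1})^2\,\mathbf 1\{\text{reset at }r+1\}\big].$$
The quantity $wY^2$ at least doubles from one reset to the next, and any reset implies $\bar\sigma^K>2R\sigma^0$. Its sum over all resets is therefore $\lesssim\Omega$. It follows that $\frac1q\sum_rEQ^r\lesssim E\Omega$.

Since $\phi(\bar\sigma^K)-\phi(\bar\sigma^0)\le\Omega$, combining (2.10) and (2.12)–(2.14) gives
$$\sum_rEc^r\lesssim\eta^{2-p}a\kappa\sum_rE(A^r+\tilde A^r)+a(\theta+\eta^2)E\Omega.\tag{2.15}$$

*Step 4: conclusion.* Take $\Lambda$ to be a sufficiently large constant multiple of $\eta^{2-p}$. Then the negative terms of (2.9) absorb the first term on the right of (2.15).

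We have $\Phi_i^0\le\langle\nabla h^{-1}(x_i^0),x_i^0\rangle\lesssim h^{-1}(x_i^0)$, and $-\Phi_i^l\le h^{K-1}(x_i^*)$ for $l\le K$. For any $x\ge0$ and $-1\le r<K$, superadditivity, (2.6) and Lemma 1 (a) give
$$\sum_ih^r(x_i)\le\beta\sum_j\big(f_j''(\bar\sigma_j^K)s_j(x)^2+\phi_j(s_j(x))\big)\lesssim\beta\Big(\sum_j\phi_j(\bar\sigma_j^K)+F(s(x))\Big).$$
Also $\phi_j(\bar\sigma_j^K)\le\Omega_j+(2R)^p\phi_j(\sigma_j^0)$. Dividing (2.9) by a, we find
$$R\,Ee(x^K)-e(x^0)\lesssim(\theta+\eta^2+\Lambda\kappa)\sum_jE\Omega_j+\Lambda\kappa\big(F^*+F(s(x^0))\big).\tag{2.16}$$

By Lemma 1 (b), $\sqrt{\phi_j((\sigma_j^r-R\sigma_j^0)_+)}$ is a nonnegative submartingale. If $\bar\sigma_j^K>2R\sigma_j^0$, then $\bar\sigma_j^K\le2\max_r(\sigma_j^r-R\sigma_j^0)$. Doob's $L^2$ maximal inequality and $\sigma^K=Rs(x^K)$ therefore give
$$E\Omega_j\le4(2R)^p\,E\phi_j(|s_j(x^K)-s_j(x^0)|).$$
Insert this in (2.16), and recall that $\theta\le\sqrt\kappa$. Choosing first $\eta$ and then $\kappa_0$ sufficiently small proves (2.5). Q.E.D.

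## 3. Starting and Restarting

Two cases of Proposition 1 will be used. If $x^0$ is feasible, then by (2.2) and Lemma 1 (a) the middle term on the right of (2.5) is at most $Ee(x^K)+e(x^0)$. Hence $(R-1)Ee(x^K)\le3e(x^0)+2C_1\kappa F^*$, and so
$$Ee(x^K)\le2^{-p-1}e(x^0)+C_1\kappa F^*.\tag{3.1}$$
If $x^0=0$, the middle term is at most $\frac12EF(s(x^K))$, and we obtain
$$EF(s(x^K))\le2F^*.\tag{3.2}$$

Iterating (3.1) from an arbitrary feasible point would cost a logarithmic factor. We avoid it by building a good starting point from (3.2). By adding commodities with $X_i=\{0\}$ and leaving some processors idle, we may assume that m and b are powers of two with $b\le m$. Fix an integer $C_0$ with $3/C_0^2\le\kappa_0$.

**Proposition 2** Under Assumption A, a method with b processors finds a feasible x with $EF(s(x))\lesssim F^*$ in $\lesssim m/b+m^{1-1/p}$ rounds.

Proof: We proceed in stages $t=0,\dots,\log_2m$. At the start of stage t, a set $S_t$ of $m'=2^{-t}m$ commodities remains to be routed. Let $F_t^*$ be the optimal value of (2.1) for these commodities alone. If $m'=1$, one subproblem attains $F_t^*$.

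Otherwise let $q'$ be the least power of two that is at least $\max\{m'/b,(m')^{1-1/p}\}$. Assign the commodities of $S_t$, by a uniformly random bijection, to the positions in $m'/q'\le b$ groups of size $q'$. Run the SPD algorithm on these commodities, with $x^0=0$ and $a=C_0q'$. For this run $\kappa\le3/C_0^2\le\kappa_0$.

Since $K\ge2q'$, a given position is never drawn with probability less than $1/4$. So with probability at least $1/2$, at least half of the positions are drawn. We generate all the draws in advance, conditioned on this event. The conditioning at most doubles the expectation in (3.2).

By (2.3), a commodity that has been drawn satisfies $(a+K)x_i^K=\lambda_ix_i$, for a known $\lambda_i\ge q'$ and a point $x_i\in X_i$. Fix these $x_i$ for the commodities in the first $m'/2$ positions that were drawn, and let $s^t$ be their total load. Then $s^t\le RC_0\,s(x^K)$. Thus in every stage $E[F(s^t)\mid S_t]\lesssim F_t^*$.

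The set $S_{t+1}$ is a uniformly random half of $S_t$, so each commodity belongs to $S_t$ with probability $2^{-t}$. Because $f_j(\lambda u)\le\lambda f_j(u)$ for $\lambda\in[0,1]$,
$$EF_t^*\le EF\Big(\sum_{i\in S_t}x_i^*\Big)\le2^{-t}F^*.$$
Let the numbers $\alpha_t$ be proportional to $2^{-t/p}$ and sum to one. By convexity and Lemma 1 (a),
$$EF\Big(\sum_ts^t\Big)\le\sum_t\alpha_t^{1-p}EF(s^t)\lesssim\sum_t2^{-t/p}F^*\lesssim F^*.$$
Stage t takes $\lesssim m'/b+(m')^{1-1/p}$ rounds, and these numbers decrease geometrically. Q.E.D.

We can now prove the main result.

**Proposition 3** Let Assumption A hold, and let $1\le b\le m$ and $0<\varepsilon\le1$. There is a decomposition method with b processors, all of whose subproblems have separable costs, that attains expected relative error $\varepsilon$ in
$$\lesssim\ \frac m{b\sqrt\varepsilon}+\sqrt{\frac m\varepsilon}+\frac{m^{1-1/p}}{\varepsilon^{1/p}}$$
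rounds. In particular, with $b=\lfloor b^*\rfloor$ given by (1.2), it solves $\lesssim m/\sqrt\varepsilon$ subproblems in $\lesssim\sqrt{m/\varepsilon}+m^{1-1/p}\varepsilon^{-1/p}$ rounds.

Proof: Let $q=m/b$, $a_0=C_0\lceil\max\{q,m^{1-1/p}\}\rceil$ and $a_t=2^ta_0$. Then
$$(2C_0)^{-p}\le\kappa(a_0)\le\kappa_0,\qquad2^{-p}\kappa(a_t)\le\kappa(a_{t+1})\le\kappa(a_t).$$
Start from the point of Proposition 2. Run the SPD algorithm with $a=a_0,a_1,\dots$ in turn, each run starting from the output of the previous one. Let $e_t$ be the expected value of e after t runs. Then $e_0\lesssim F^*$, and (3.1) gives
$$e_{t+1}\le2^{-p-1}e_t+C_1\kappa(a_t)F^*.$$
By induction, $e_t\le C_2\kappa(a_t)F^*$ for a constant $C_2\ge2^{p+1}C_1$ depending only on p.

Stop at the first t with $C_2\kappa(a_t)\le\varepsilon$. The total number of rounds is $\lesssim a_t$, and the definition of $\kappa$ shows that $a_t$ is at most a constant times (1.1). For $b=\lfloor b^*\rfloor$, the first term of (1.1) has the same order as the sum of the other two, which gives the last assertion. Q.E.D.

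The method needs no estimate of $F^*$, of the sizes of the $X_i$, or of a Lipschitz constant.

## 4. Lower Bounds

We prove the lower bounds in a more permissive model. In a *protocol*, the costs are public and commodity i knows $X_i$. In each round at most b commodities, chosen on the basis of earlier messages and public random bits, simultaneously broadcast B bits each. Local computation and private randomness are unrestricted. After k rounds, each commodity outputs a point of its own $X_i$. The schedule is *prescribed* if the sets $I_1,\dots,I_k$ of speakers are deterministic and do not depend on the $X_i$.

On 0–1 polytopes, a decomposition method is a protocol with $B=n(n+1)$. Indeed, the answer to a subproblem lies in the convex hull $X'$ of at most $n+1$ vertices of $X_i$, and it is also the answer to the same subproblem over $X'$. Broadcasting these vertices therefore lets every commodity recover it. The instances below have n of order a polynomial in m and k times $\log(2B)$. Hence B may be taken larger than $n(n+1)$, or than any fixed polynomial in n.

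Write $\chi(u)=\max\{u^2,u^p\}$ for $u\ge0$.

**Proposition 4** Let $3\le b\le m$, $k\ge1$, $B\ge1$ and $T=k+\lceil m/b\rceil$. There is an $n=O(bT^4\log(mTB))$ with the following property. For every k-round protocol on n arcs with a prescribed schedule, some instance with $f_j(u)=u^p$ and 0–1 polytopes $X_i$ has
$$\frac{Ee(x)}{F^*}\ \ge\ \frac1{2b}\,\chi\Big(\frac m{128\,T}\Big).\tag{4.1}$$
In particular, expected relative error $\varepsilon\le2^{-19}$ requires
$$k\ \ge\ \frac m{256}\max\{(2b\varepsilon)^{-1/2},(2b\varepsilon)^{-1/p}\}.\tag{4.2}$$

[A schedule with $b<3$ is also a schedule with $b=3$.] In the instance constructed below, each commodity has one correct route, hidden in a tree of alternatives. It can learn about one more branch of that route each time it speaks. Any flow that leaves the correct route adds load to arcs on which the other speakers of the same round also collide.

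Enlarge each $I_t$ to have exactly b members. Append sets $I_{k+1},\dots,I_T$ of size b that together contain all commodities. Put $\ell=b-1$ and $M=64T^2m^2B$, and let N be the least even integer with
$$N\ge2^{13}T^2\ln(4mM^T).$$
For each $t\le T$ there are N *cells* of $2\ell$ arcs each, so that $n=2\ell NT$. In each cell of level t, one member of $I_t$ is *wide*: the first member in odd-numbered cells, and the second in even-numbered cells. The other $\ell$ members are *narrow*. Thus every member is narrow in at least half of the cells of that level.

Commodity i has a complete M-ary tree whose levels of edges are indexed, in increasing order, by those t for which $i\in I_t$. The *free law* labels the tree by the following independent choices, made for each vertex and each cell of the level of its outgoing edges:

- If i is narrow in the cell, the vertex receives a uniformly random pair of arcs of the cell, and each outgoing edge picks one of the two uniformly.
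- If i is wide, each outgoing edge picks a uniformly random set of $\ell$ arcs of the cell.

The *route* of a leaf is the 0–1 vector of all arcs picked along its path. The set $X_i$ is the convex hull of the routes.

We now correlate the trees. Each commodity receives an independent uniformly random *planted* leaf, and the vertices and edges on its path are also called planted. The arcs of each cell receive an independent uniformly random numbering $j_1,\dots,j_{2\ell}$. For the $\alpha$th narrow member of the cell, the planted vertex receives the pair $\{j_\alpha,j_{2\ell}\}$ and the planted edge picks $j_\alpha$. For the wide member, the planted edge picks $\{j_{\ell+1},\dots,j_{2\ell}\}$. All other choices are made as in the free law. Taken by itself, each tree still has the free law and is independent of its planted leaf.

Every feasible x places a total load of $2\ell$ on each cell, and the planted routes place load 1 on every arc. Hence $F^*=n$ and $e(x)=\sum_jD(s_j(x),1)$. Now $D(u,1)\ge|u-1|^p$ by Lemma 1 (c). Also $D(u,1)/(u-1)^2$ is nondecreasing in u and equals $p-1$ at $u=0$. So, if $\Delta(x)$ denotes the average over all cells of the largest value of $|s_j(x)-1|$ in the cell, Jensen's inequality gives
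$$e(x)/F^*\ \ge\ \chi(\Delta(x))/(2b).\tag{4.3}$$

**Lemma 2** Let x be a feasible point, which may depend on the instance and on further randomness. Write each $x_i$ as a convex combination of the routes of the leaves, with weight $\omega_i$ on the planted leaf. Then
$$2T\,E\Delta(x)\ \ge\ \frac18\sum_i(1-E\omega_i)-\frac m{64}.$$

Proof: For $s\in\Re^n$, let $L_t(s)$ be the average, over the cells of level t, of
$$s_{j_{2\ell}}-\frac1\ell\,(s_{j_{\ell+1}}+\dots+s_{j_{2\ell}}).$$
Then $\sum_tL_t(s(x))\le2T\Delta(x)$.

Condition on the planted leaves and the numberings, and apply $L_t$ to the 0–1 vector of arcs picked by one edge of level t. The result is an average of N independent terms in $[-1,1]$. For a planted edge all terms vanish. For any other edge, the term of a cell in which the commodity is wide has mean zero. The term of a cell in which it is narrow has mean zero unless the edge starts at a planted vertex, in which case the mean is $(1-1/\ell)/2\ge1/4$. So the value of an edge has mean at least $1/8$ if the edge leaves the planted path, and mean zero otherwise.

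Let Z be the largest deviation of the value of an edge from its mean. There are at most $2mM^T$ edges, so Hoeffding's bound on the moment generating function gives
$$EZ\le\sqrt{2\ln(4mM^T)/N}\le1/(64T).$$
Every path has at most T edges, and every path other than the planted one leaves the planted path exactly once. By linearity,
$$\sum_tL_t(s(x))\ge\frac18\sum_i(1-\omega_i)-mTZ.$$
Take expectations. Q.E.D.

**Lemma 3** Suppose that each commodity is given its labelled tree, and that a protocol is run with schedule $I_1,\dots,I_k$. Then any given commodity names its planted leaf with probability at most $1/4$.

Proof: Hold M and N fixed. We show by induction on k that the probability is at most $1/M+km\sqrt{B/M}$, for every sequence of sets in which those after the kth contain all commodities. By the choice of M this suffices. If $k=0$, the tree has at least M leaves and is independent of the planted leaf.

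Let $k\ge1$. Fixing the random bits, we may assume that the protocol is deterministic. For $i\in I_1$ introduce the following notation:

- $\Pi_i$ is the first message of i;
- $C_i$ is the list of pairs at the root;
- $J_i$ is the index of the planted edge at the root, and $U_i$ is the set of arcs that this edge picks;
- $\mathcal T_i$ is the labelled subtree below this edge;
- $W_i=(C_i,J_i,U_i)$.

Let $\mathcal I$ be the instance, with its planted leaves, obtained by replacing the tree of each $i\in I_1$ by $\mathcal T_i$. It has the law constructed from $I_2,\dots,I_T$, and it is independent of $W=(W_i)_{i\in I_1}$. Given $(W,\mathcal I)$, the discarded branches of different commodities are independent. Thus the $\Pi_i$ are conditionally independent, with laws $\Pr(\Pi_i\in\cdot\mid W_i,\mathcal T_i)$.

The index $J_i$ is independent of the tree of i, and the M branches at the root are independent given $C_i$. The chain rule for mutual information therefore gives
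$$\mathrm I(\Pi_i;\mathcal T_i\mid W_i)\le\mathrm I(\Pi_i;U_i,\mathcal T_i\mid C_i,J_i)=\frac1M\sum_{\nu=1}^M\mathrm I(\Pi_i;\text{branch }\nu\mid C_i)\le\frac{B\ln2}M.$$
By Pinsker's inequality, the expected total variation distance between $\Pr(\Pi_i\in\cdot\mid W_i,\mathcal T_i)$ and $\Pr(\Pi_i\in\cdot\mid W_i)$ is at most $\sqrt{B/M}$.

We now construct a protocol with $k-1$ rounds for $\mathcal I$. Using public randomness, draw W, and then draw each $\Pi_i$ independently from $\Pr(\Pi_i\in\cdot\mid W_i)$. Each $i\in I_1$ privately draws its missing branches from their conditional law given $(W_i,\mathcal T_i,\Pi_i)$, or arbitrarily if that law is undefined. The commodities then run rounds $2,\dots,k$ of the original protocol.

The simulated trees, planted leaves and first messages differ from the true ones by at most $m\sqrt{B/M}$ in total variation. A correct leaf for the simulated instance determines a correct leaf for $\mathcal I$. The induction hypothesis completes the proof. Q.E.D.

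Proof of Proposition 4: From its tree and its output, commodity i can compute a representation as in Lemma 2 and draw a leaf according to the weights. By Lemma 3, $E\omega_i\le1/4$. Even the weaker bound $\sum_iE\omega_i\le3m/4$ gives $E\Delta(x)\ge m/(128T)$ in Lemma 2. By (4.3) and Jensen's inequality, (4.1) holds on average over the instances, and hence for one of them.

If the left side of (4.1) is at most $\varepsilon$, then T is at least twice the right side of (4.2). For $\varepsilon\le2^{-19}$ this implies $T\ge4m/\sqrt b\ge2\lceil m/b\rceil$, so that $k\ge T/2$. Q.E.D.

For arbitrary schedules we obtain the converse of Proposition 3.

**Proposition 5** Let $m\ge3$, $1\le b\le m$ and $\varepsilon\le2^{-19}$. Suppose that a decomposition method with b processors attains expected relative error $\varepsilon$ in k rounds on all instances, of any dimension, with $f_j(u)=u^p$ and 0–1 polytopes $X_i$. Its schedule may be randomized and adaptive. Then k is at least a positive absolute constant times (1.1). The same holds for protocols whose message length is bounded by a polynomial in n.

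Proof: We may assume $k\ge1$. Any protocol can be run under the prescribed schedule in which all m commodities speak in every round. So (4.2), with m in place of b, gives the last two terms of (1.1).

For the first term, form $m_0=\lfloor m/3\rfloor$ triples of commodities, and give each leftover commodity the set $\{0\}$. Let $k'=\lceil2kb/m_0\rceil$. On disjoint sets of arcs, give each triple an independent copy of the random instance built for three commodities that all speak in each of $k'$ rounds. Here $T=k'+1$.

Call a triple *busy* if its members speak in more than $k'$ rounds. At most $kb$ messages are sent, so at most half of the triples are busy. A given triple can simulate all the others by public randomness, and give up when it is about to become busy. Lemma 3 therefore gives
$$E\big[\omega_i\,\mathbf 1\{\text{the triple of }i\text{ is not busy}\}\big]\le1/4.$$
The average of $E\omega_i$ over the members of all triples is thus at most $3/4$. Average Lemma 2 and (4.3) over the triples, and apply Jensen's inequality. This gives
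$$\varepsilon\ge\frac16\Big(\frac3{128\,T}\Big)^2.$$
So T is at least a constant times $\varepsilon^{-1/2}$, and $T\ge4$ because $\varepsilon\le2^{-19}$. Finally $2kb/m_0\ge T-2\ge T/2$, which gives the first term of (1.1). Q.E.D.

## 5. Applications

**Example 1 (Traffic Assignment)** Let $X_i$ be the set of feasible flows of the ith commodity in a network with finite commodity capacities, as in [Tse89, Example 5]. Take the standard Bureau of Public Roads travel time $t_j\,(1+0.15(u/c_j)^4)$ on arc j. Both the user equilibrium objective and the total travel time then satisfy Assumption A with $p=5$.

Every subproblem of our method is a single-commodity flow problem with separable convex cost. By Proposition 3, $O(m/\sqrt\varepsilon)$ such problems suffice, and they can be arranged in $O(\sqrt{m/\varepsilon}+m^{4/5}\varepsilon^{-1/5})$ rounds. The constants do not depend on the network, the demands, the capacities or the free-flow times. For fixed $\varepsilon$, about $m^{1/5}$ processors suffice to reach this round bound.

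**Example 2 (The NPPD and GS-NPPD Algorithms)** Consider the algorithms of [Tse89, §§2, 3, 6] applied to (2.1). Suppose that the approximating maps W split by commodity and are chosen without other knowledge of the $X_i$. Suppose also that subsets of at most b commodities, possibly overlapping, are visited in an order fixed in advance.

The solution of a strictly monotone variational inequality over $X_i$ is also its solution over any smaller polytope that contains it. The same is true of the endpoint of the feasible ray needed for the line search. Each iteration can therefore be simulated by two rounds of a protocol with a prescribed schedule, and a starting point costs $\lceil m/b\rceil$ further rounds. Proposition 4 applies, however W depends on the past iterates.

By (4.2), a prescribed schedule with b processors needs at least a constant times $(m/b)^{1/p}$ as many rounds as the best Jacobi method, when $\varepsilon\le2^{-19}$. To match that method it needs a constant fraction of m processors. Our algorithm matches it with at most $\sqrt m$.

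**Example 3 (Quadratic Costs)** Let $p=2$, $b=\lfloor\sqrt m\rfloor$ and $\varepsilon\le2^{-19}$. Our algorithm takes $O(\sqrt{m/\varepsilon})$ rounds and solves $O(m/\sqrt\varepsilon)$ subproblems, and both counts are optimal. Every prescribed schedule with the same number of processors needs $\Omega(m^{3/4}/\sqrt\varepsilon)$ rounds in the worst case.

## 6. Extensions

Proposition 3 also covers an added cost $\sum_ic_i(x_i)$, where each $c_i$ is continuous, convex and nonnegative on $X_i$. Replace $X_i$ by the set of pairs $(x_i,t)$ with $x_i\in X_i$ and $c_i(x_i)\le t\le\max_{X_i}c_i$, and give the new coordinate the cost $f(u)=u$. Each subproblem then minimizes a separable function plus a positive multiple of $c_i$.

Some questions remain open. Our constants grow rapidly with p, and we have not analyzed inexact subproblem solutions. The lower bounds use general 0–1 polytopes with many arcs, so they do not restrict methods that exploit the node-arc structure of a network or a small value of n. We have not shown that (4.2) is attained by a prescribed schedule for every b. Finally, Proposition 4 does not cover deterministic methods that choose the commodities adaptively, and we do not know whether such a method can have linear speedup up to $b^*$ processors.
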